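# On the volume of the metric polytope of a random graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric polytope of a graph is the part of the unit cube that satisfies the cycle inequalities for max-cut. Its volume has been studied for series-parallel graphs and for complete graphs. We ask how it changes as a graph grows from sparse to complete, and answer this for the random graph with $n$ vertices and average degree $d$.

There is a phase transition at $d=\frac12\log n$. Below it, as $d$ grows, the logarithm of the volume is asymptotic to $-\mathrm e^{2d}/(8d)$. For $\log n\ll d\le n^{o(1)}$ it is asymptotic to $-nd\log(d/\log n)/\log n$. For polynomial degrees the volume per edge descends a staircase, with limit $1-2/k$ when $n^{1/(k-1)}\ll d\ll n^{1/(k-2)}$.

We also prove a Moore-type bound: every graph with $d\gg n^{1/r}$ has volume per edge at most $1-1/r+o(1)$. This is sharp for $r=2,3,4,6$.

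## 1. Introduction and literature review

Let $G=(V,E)$ have $n$ vertices and $m$ edges. The metric polytope $\mathrm{Met}(G)\subseteq[0,1]^E$ is the basic linear relaxation of the cut polytope $\mathrm{Cut}(G)$; see Deza and Laurent [7]. We measure how much of the cube it removes by
$$D(G)=-\log\mathrm{vol}(\mathrm{Met}(G))\qquad\text{and}\qquad v(G)=\mathrm{vol}(\mathrm{Met}(G))^{1/m}.$$

Avis, Devroye and Deza [2] treat the two extremes of density. For the cycle they prove
$$\mathrm{vol}(\mathrm{Met}(C_k))=1-\pi_k,\qquad \pi_k=\frac{2^{k-1}}{k!},\tag{1.1}$$
and for a cactus these factors multiply. For the complete graph they show that $-\log v(K_n)$ has a limit $\lambda_{\mathrm{Met}}\in[0.7027,\log3]$, and they ask for its value. Since then, Lee [15] has given a polynomial-time algorithm for the volume in the series-parallel case. Hansen [9] has shown that the cut polytope of $K_n$ asymptotically fills the elliptope.

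The closest asymptotic results concern the polytope of $n$-point metrics of diameter at most 2. Kozma, Meyerovitch, Peled and Samotij [14] proved that its volume is $\exp(\Theta(n^{3/2}))$. Hypergraph containers were applied to it by Balogh and Wagner [5], and to general hereditary bodies by Falgas-Ravry, Hancock, Strömberg and Uzzell [8].

For random graphs, Poljak and Tuza [16] compared the maxima of $\sum_e x_e$ over $\mathrm{Met}(G)$ and $\mathrm{Cut}(G)$. The ratio tends to 2 for slowly growing degrees and to $4/3$ for dense graphs. Korsky [13] estimates the volume of a different polytope, that of Lipschitz functions, on sparse random graphs. We know of no earlier work on the volume of $\mathrm{Met}(G)$ for random $G$.

Our main result follows this volume through the evolution of $G(n,p)$. We write *whp* for "with probability tending to one". Limits and asymptotic equivalences of random variables are in probability unless stated otherwise.

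**Theorem 1.1.** *Let $G=G(n,p)$, $d=np$ and $c=d/\log n$.*

*(a) If $d$ is fixed, then $\mathrm{vol}(\mathrm{Met}(G))$ converges in distribution to $\prod_{k\ge3}(1-\pi_k)^{N_k}>0$, where the $N_k$ are independent Poisson variables with means $d^k/(2k)$.*

*(b) If $d\to\infty$ and $d\le\frac12\log n-2\log\log n$, then*
$$D(G)\sim \frac{\mathrm e^{2d}}{8d}.$$

*(c) If $c$ is fixed, then whp $D(G)=o(n)$ for $c\le\frac12$, and $D(G)=\Theta(n)$ for $c>\frac12$.*

*(d) If $c\to\infty$ and $d=n^{o(1)}$, then*
$$D(G)\sim nc\log c.$$

*(e) Fix $k\ge3$. Suppose that $d^{k-1}/n\to\infty$ and, if $k\ge4$, that $d^{k-2}/n\to0$. Then*
$$v(G)\to1-\frac2k.$$

The case $p=1$ of (e) gives $\lambda_{\mathrm{Met}}=\log3$. That special case is also within reach of the methods of [8, 14].

The constant $\frac12$ comes from first-passage percolation. Give each edge the weight $\min(x_e,1-x_e)$, with $x$ uniform in the cube. By analogy with Janson's theorem [11], typical distances should be about $\log n/(2d)$. The cycle inequalities begin to constrain a typical edge when this falls below 1.

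Our second result holds for all graphs.

**Theorem 1.2.** *For every graph $G$ and all integers $r\ge2$ and $M\ge1$,*
$$\mathrm{vol}(\mathrm{Met}(G))\le\mathbb P\left(\mathrm{Bin}\Big(m,\ \frac1r-\frac1{2rM}\Big)\le 8Mn^{1+1/r}\right).$$

Table 1 compares the two theorems. Every entry in its last row, except possibly $4/5$, is attained.

**Table 1.** Limiting volume per edge at average degree $n^\gamma$.

| range of $\gamma$ | $(\frac16,\frac15)$ | $(\frac15,\frac14)$ | $(\frac14,\frac13)$ | $(\frac13,\frac12)$ | $(\frac12,1)$ |
|---|---|---|---|---|---|
| random graph | 5/7 | 2/3 | 3/5 | 1/2 | 1/3 |
| upper bound for all graphs | 5/6 | 4/5 | 3/4 | 2/3 | 1/2 |

Section 2 fixes notation and states the tools we use. Sections 3, 4 and 5 prove Theorem 1.1 in order of increasing degree. Section 6 proves Theorem 1.2 and makes a comparison with the elliptope. Section 7 lists what remains open.

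## 2. Definitions

For $t\in[0,1]$ put $t^{(0)}=t$ and $t^{(1)}=1-t$.

**Definition 2.1 (Metric polytope).** $\mathrm{Met}(G)$ is the set of $x\in[0,1]^E$ such that
$$\sum_{e\in C}x_e^{(\sigma_e)}\ge1\tag{2.1}$$
for every cycle $C$ of $G$ and every $\sigma\in\{0,1\}^C$ with odd sum.

This agrees with the definition by projection used in [2]; see [7, Section 27.3]. A cycle is *violated* if one of its inequalities fails. By (1.1), a uniform point of the cube violates a given $k$-cycle with probability $\pi_k$.

**Definition 2.2 (Weights and signs).** The *weight* of an edge is $w_e=\min(x_e,1-x_e)$. Its *sign* is the $s_e\in\{0,1\}$ for which $w_e=x_e^{(s_e)}$. For a set $F$ of edges, $w(F)=\sum_{e\in F}w_e$.

For uniform $x$, the weights are uniform on $[0,\frac12]$, the signs are fair bits, and all of them are independent. A violated cycle has $w(C)<1$.

Let $uv\in E$, and let $P$ be a $u$–$v$ path in $G-uv$ whose signs sum to $s$ modulo 2. Then (2.1) gives
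$$x_{uv}^{(1-s)}\ge1-w(P)\qquad\text{if }x\in\mathrm{Met}(G).\tag{2.2}$$

We use Harris's inequality [12]: increasing events determined by independent variables hold simultaneously with probability at least the product of their probabilities. We also use the elementary estimate
$$\sum_{j\le t}\frac{y^j}{j!}\le\Big(\frac{\mathrm ey}{t}\Big)^t=\mathrm e^{o(y)}\qquad\text{when }0<t=o(y),\tag{2.3}$$
and the following two theorems.

**Theorem 2.3 (Suen's inequality, in Janson's form [10]).** *Let $A_i$ be finitely many events, each determined by a subset of a family of independent variables. Write $i\sim j$ if $i\ne j$ and the two subsets meet. Put*
$$\mu=\sum_i\mathbb P(A_i),\qquad\Delta=\sum_{\{i,j\}:\,i\sim j}\mathbb P(A_i\cap A_j),\qquad\delta=\max_i\sum_{j\sim i}\mathbb P(A_j).$$
*The probability that no $A_i$ occurs is at most $\exp(-\mu+\Delta\mathrm e^{2\delta})$.*

**Theorem 2.4 (Containers [4, Theorem 2.2]; see also [17]).** *For all $k\in\mathbb N$ and $c_1,\varepsilon>0$ there is a $c_2$ with the following property. Let $\mathcal H$ be a $k$-uniform hypergraph with at least one hyperedge, and let $0<\tau<1$. Suppose that, for $1\le j\le k$, any $j$ vertices lie in at most $c_1\tau^{j-1}|E(\mathcal H)|/|V(\mathcal H)|$ hyperedges.*

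*Then there is a map $f$ such that every independent set $I$ has a subset $S$ with*
$$|S|\le c_2\tau|V(\mathcal H)|\qquad\text{and}\qquad I\subseteq S\cup f(S),$$
*where the vertex set $f(S)$ contains fewer than $\varepsilon|E(\mathcal H)|$ hyperedges.*

We call $S$ the *fingerprint* of $I$.

## 3. Volumes for random graphs of small degree

In this range the cycles act almost independently, as they do exactly in a cactus. Write $\pi_C=\pi_{|C|}$.

*Proof of Theorem 1.1(a).* Fix $K$. The numbers of cycles of lengths $3,\dots,K$ converge jointly in distribution to $N_3,\dots,N_K$, and whp these cycles are vertex-disjoint [12]. When they are disjoint,
$$0\le\prod_{|C|\le K}(1-\pi_C)-\mathrm{vol}(\mathrm{Met}(G))\le\sum_{|C|>K}\pi_C.$$
The last sum has expectation at most $\sum_{k>K}(2d)^k/k!$, which tends to zero as $K\to\infty$. The limiting product is almost surely positive because $\mathbb E\sum_k\pi_kN_k<\infty$. ∎

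*Proof of Theorem 1.1(b).* Put $\mu_0=\mathrm e^{2d}/(8d)$ and $K=\lceil4d\rceil$. Let $\mathcal C$ be the set of cycles of $G$ of length at most $K$, and let $\mu=\sum_{C\in\mathcal C}\pi_C$. The Poisson law of mean $2d$ is concentrated and $K^2=o(n)$, so
$$\mathbb E\mu\sim\sum_{k\ge3}\frac{d^k}{2k}\pi_k=\frac14\sum_{k\ge3}\frac{(2d)^k}{k\,k!}\sim\mu_0.\tag{3.1}$$

*Overlapping cycles.* Write $C\sim C'$ for distinct members of $\mathcal C$ that share an edge. For such a pair put $\omega(C,C')=2^j/j!$, where $j=|C'\setminus C|$. This bounds the probability that $w(C'\setminus C)<1$. Hence $\pi_{C'}\le\omega(C,C')$, and both cycles are violated with probability at most $\pi_C\,\omega(C,C')$. Define
$$\delta_C=\sum_{C'\sim C}\omega(C,C'),\qquad\Gamma=\sum_{C\in\mathcal C}\pi_C\delta_C.$$

The edge set $C'\setminus C$ splits into $i\ge1$ paths with ends on $C$ and inner vertices off $C$. Choosing their ends, lengths and inner vertices gives at most $K^{3i}n^{j-i}$ possibilities. Each arises from at most two cycles $C'$, because the symmetric difference of two such cycles is an even subgraph of $C$. Therefore
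$$\mathbb E[\delta_C\mid C\subseteq G]\le2\sum_{i\ge1}\Big(\frac{K^3}n\Big)^i\sum_{j\ge1}\frac{(2d)^j}{j!}=O\Big(\frac{d^3\mathrm e^{2d}}n\Big)=o(1).$$
It follows that $\mathbb E\Gamma=o(\mu_0)$. Also $\mathrm{Var}\,\mu\le\mathbb E\mu+\mathbb E\Gamma$, so $\mu\sim\mu_0$.

*Lower bound on $D(G)$.* Fix $G$ and apply Theorem 2.3 to the violations of those $C\in\mathcal C$ with $\delta_C\le1$. Their probabilities sum to at least $\mu-\Gamma$, while $\Delta\le\Gamma$ and $\delta\le1$. Thus whp
$$D(G)\ge\mu-(1+\mathrm e^2)\Gamma=(1-o(1))\mu_0.\tag{3.2}$$

*Upper bound on $D(G)$.* Suppose that (2.1) fails for $C$ and $\sigma$. If $\sigma_e=s_e$ throughout $C$, then the signs on $C$ have odd sum and $w(C)<1$. Otherwise some term $x_e^{(\sigma_e)}$ is at least $\frac12$, and $w(C-e)<\frac12$.

For a $k$-cycle,
$$q_k:=\mathbb P(w(C)<1)\le\min\Big(\frac56,\frac{2^k}{k!}\Big),\qquad\mathbb P\big(w(C-e)<\tfrac12\big)=\frac1{(k-1)!}.$$
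Given the signs, all these events are decreasing in the weights. Apply Harris's inequality to their complements, and then Jensen's inequality to the signs. This gives $D(G)\le\sum_Cb_{|C|}$, summed over all cycles of $G$, where
$$b_k=-\tfrac12\log(1-q_k)-k\log\Big(1-\frac1{(k-1)!}\Big).$$
Since $\limsup_k b_k/\pi_k\le1$, (3.1) shows that $\mathbb ED(G)\le(1+o(1))\mu_0$. Together with (3.2) and $D(G)\ge0$, this proves that $D(G)\sim\mu_0$. ∎

## 4. Asymptotic volume at and above logarithmic degree

Throughout this section $1\le d\le n^{o(1)}$ and $c=d/\log n$. Past the threshold it is cheaper to forbid all very small weights than to deal with the cycles one at a time. Write $\log^+t=\max(0,\log t)$.

**Proposition 4.1.** *For each fixed $\varepsilon>0$, whp*
$$D(G)\le(1+\varepsilon)\big(\log^+(2c)+\varepsilon\big)cn+\varepsilon n.$$

*Proof.* Put $\theta=\log n-2\log\log n$ and $a=(\log^+(2c)+\varepsilon)/\theta$, so that $a\to0$. Fix $G$ and condition on all weights being at least $a$. This event has probability $(1-2a)^m$, and the weights become independent and uniform on $[a,\frac12]$. For large $n$,
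$$\mathbb E\,\mathrm e^{-\theta w_e}\le\frac{2\mathrm e^{-\theta a}}{(1-2a)\theta}\le\frac1d.$$
So the conditional probability that $w(C)<1$ is at most $\min(\frac56,\mathrm e^\theta d^{-|C|})$. As $-\log(1-q)\le3q$ for $0\le q\le\frac56$, Harris's inequality gives
$$D(G)\le-m\log(1-2a)+3\mathrm e^\theta\sum_Cd^{-|C|}.$$
The first term is asymptotic to $nda$. The second has expectation at most $3\mathrm e^\theta\sum_{k\le n}1/(2k)=O(n/\log n)$. ∎

For the opposite bound, define
$$\mathrm{Ein}(\lambda)=\int_0^\lambda\frac{1-\mathrm e^{-t}}t\,dt,\qquad\psi(c)=\sup_{0<\beta<1,\ \lambda>0}\beta\big(c(2-\beta)\,\mathrm{Ein}(\lambda)-\lambda\big).$$
We have $\mathrm{Ein}(\lambda)\sim\lambda$ as $\lambda\to0$ and $\mathrm{Ein}(\lambda)\sim\log\lambda$ as $\lambda\to\infty$. Taking $\beta$ and $\lambda$ small shows that $\psi(c)>0$ for $c>\frac12$.

**Proposition 4.2.** *If $c$ is fixed, then whp $D(G)\ge(\psi(c)-o(1))n$. If $c\to\infty$, then whp $D(G)\ge(1-o(1))nc\log c$.*

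The proof is a dichotomy. If many pairs of vertices are joined by paths of small weight, then (2.2) imposes too many constraints. If few are, an exploration of the graph finds abnormally few edges of small weight. The exploration is a weighted form of Awerbuch's region growing [3], with a stopping rule chosen to detect the exact threshold.

*Proof.* Choose $G$ and then a uniform $x\in[0,1]^E$, so that $\mathrm{vol}(\mathrm{Met}(G))=\mathbb P(x\in\mathrm{Met}(G)\mid G)$. Fix $\varepsilon,\eta\in(0,\frac1{10})$. We use three terms:

- An edge is *light* if $w_e\le\varepsilon$.
- Two vertices are *close* if they are joined by a path of light edges of total weight at most $1-2\varepsilon$.
- A vertex is *crowded* if it is close to at least $\eta n$ others.

Let $\mathcal B$ be the event that more than $\eta n$ vertices are crowded.

*Step 1: many crowded vertices.* Reveal the light edges and their coordinates. On $\mathcal B\cap\{m\le nd\}$, at least $\eta^2n^2/2-nd$ close pairs are not light edges. For each such pair, (2.2) forbids the presence of an edge with $x_{uv}^{(1-s)}\in(\varepsilon,2\varepsilon)$, where $s$ is determined by a revealed path. These forbidden events are conditionally independent, and each has probability at least $p\varepsilon$. Hence
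$$\mathbb P\big(x\in\mathrm{Met}(G),\ \mathcal B,\ m\le nd\big)\le\exp(-\Omega(nd)).\tag{4.1}$$

*Step 2: the exploration.* If $\mathcal B$ fails, some set $B$ of $\lfloor\eta n\rfloor$ vertices contains every crowded vertex. Fix a set $B$ of this size. Put $\theta=\log n/(1-3\varepsilon)$. Give each pair $e$ the *score* $Y_e=\mathrm e^{-\theta w_e}$ if it is a light edge, and $Y_e=0$ otherwise.

We process the vertices of $V\setminus B$ in rounds. A round starts by activating the first unprocessed vertex, its *root*, with label 0. It then repeats the following step.

> Take an active vertex $u$ with least label $\rho_u$. Deactivate it and mark it as processed. Reveal the scores of the pairs $uz$ for all unprocessed, inactive $z\in V\setminus B$. Whenever $uz$ is light, activate $z$ with label $\rho_u+w_{uz}$.

The round ends after the first step at which the total score revealed in the round is at most the number of vertices processed in it. Any vertices still active are then deactivated, and remain unprocessed.

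We claim that a round which has not ended has an active vertex with label at most $1-3\varepsilon$. Suppose it has processed $j$ vertices, with labels $\rho_1\le\dots\le\rho_j$, and let $y_i$ be the score revealed at its $i$th step. Then
$$\sum_{z\text{ active}}\mathrm e^{-\theta\rho_z}=1+\sum_{i\le j}\mathrm e^{-\theta\rho_i}(y_i-1).$$
All partial sums of the numbers $y_i-1$ are positive, and the coefficients $\mathrm e^{-\theta\rho_i}$ are nonincreasing. Summation by parts shows that the right side is at least 1. So some active $z$ has $\mathrm e^{-\theta\rho_z}\ge1/n$, which proves the claim.

In particular, the procedure is well defined. Every vertex it activates has label at most $1-2\varepsilon$, and so is the root or is close to the root.

*Step 3: few crowded vertices.* Suppose that $B$ contains every crowded vertex. Then each round activates fewer than $\eta n$ vertices besides its root. Number the steps consecutively across rounds. Step $i$ reveals at least $(1-2\eta)n-i$ pairs. The round containing step $t$ ends by step $t+\eta n$, so the first $t$ steps reveal a total score of at most $t+\eta n$.

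Fix $0<\beta\le1-2\eta$ and take $t=\lfloor\beta n\rfloor$. There is then a deterministic
$$N\sim\tfrac12\beta(2-4\eta-\beta)n^2$$
such that the first $N$ revealed scores have sum at most $(\beta+\eta)n$.

No pair is revealed twice, since one of its ends is processed when it is revealed. Each pair is chosen using only earlier scores. So, for fixed $B$, the revealed scores are an initial segment of an i.i.d. sequence. Let $\lambda>0$ be fixed, or let $\lambda=c$ if $c\to\infty$. Then $\lambda\mathrm e^{-\theta\varepsilon}\to0$, and
$$1-\mathbb E\,\mathrm e^{-\lambda Y_e}=2p\int_0^\varepsilon\big(1-\exp(-\lambda\mathrm e^{-\theta w})\big)\,dw\sim\frac{2c(1-3\varepsilon)}n\,\mathrm{Ein}(\lambda).$$
The exponential Markov inequality and a union bound over $B$ give
$$\mathbb P(\mathcal B^c)\le\binom n{\lfloor\eta n\rfloor}\exp\Big(n\big[\lambda(\beta+\eta)-(1-3\varepsilon-o(1))\,c\beta(2-4\eta-\beta)\,\mathrm{Ein}(\lambda)\big]\Big).\tag{4.2}$$

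*Step 4: conclusion.* The sum of the bounds (4.1) and (4.2) is at least $\mathbb E[\mathrm{vol}(\mathrm{Met}(G));\,m\le nd]$, and $m\le nd$ whp. The term (4.1) is negligible, since $nd$ is of larger order than both $n$ and $nc\log^+c$. Markov's inequality turns the bound on the expectation into a bound that holds whp, at the cost of a factor $n$.

For fixed $c$, let $\varepsilon,\eta\to0$ and optimize over $\beta$ and $\lambda$. For $c\to\infty$, take $\beta=1-2\eta$ and $\lambda=c$. The logarithm of the right side of (4.2) is then asymptotic to $-(1-3\varepsilon)(1-2\eta)^2nc\log c$, and we again let $\varepsilon,\eta\to0$. ∎

Parts (c) and (d) of Theorem 1.1 follow from Propositions 4.1 and 4.2.

## 5. Asymptotic volume for polynomial degree

*Proof of Theorem 1.1(e).* We begin with the lower bound on the volume. The expected number of edges on cycles shorter than $k$ is at most $\sum_{j=3}^{k-1}d^j=o(nd)$. Let these coordinates range over $[\frac13,\frac23]$ and all others over $[\frac1k,1-\frac1k]$. Every cycle then has weight at least 1, so this box lies in $\mathrm{Met}(G)$. Hence whp $v(G)\ge1-2/k-o(1)$.

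For the upper bound we discretize and use containers, as is done for complete graphs in [5, 8]. Fix an integer $M>k$ and divide $[0,1]$ into equal cells $J_1,\dots,J_M$. Let $\mathcal H$ have vertex set $E(K_n)\times[M]$. Its hyperedges are the sets $\{(e,i_e):e\in C\}$ for which $C$ is a $k$-cycle of $K_n$ and the box $\prod_{e\in C}J_{i_e}$ misses $\mathrm{Met}(C)$.

Every $k$-cycle carries a hyperedge: take the last cell on one edge and the first cell on the others. So $|E(\mathcal H)|/|V(\mathcal H)|=\Theta(n^{k-2})$. Any $j<k$ vertices of $\mathcal H$ lie in $O(n^{k-j-1})$ hyperedges, and any $k$ lie in at most one. Theorem 2.4 therefore applies with
$$\tau=n^{-(k-2)/(k-1)}=o(p),\qquad\varepsilon=M^{-k-1}.$$

Almost every $x\in\mathrm{Met}(G)$ selects one cell for each edge of $G$, and these form an independent set of $\mathcal H$. So we need only consider fingerprints $S$ that use each pair at most once. Let $E(S)$ be the set of pairs used by $S$, and let $\ell_e(S)$ be the fraction of the $M$ cells at $e$ that belong to $f(S)$. Then
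$$\mathrm{vol}(\mathrm{Met}(G))\le\sum_SX_S,\qquad X_S=\mathbf 1[E(S)\subseteq E]\prod_{e\in E\setminus E(S)}\ell_e(S).\tag{5.1}$$
Since $|S|=O(\tau n^2)$, (2.3) shows that for every constant $A>0$,
$$\sum_S(Ap)^{|S|}\le\exp(o(n^2p)).\tag{5.2}$$

Call $S$ *thin* if $\ell_e(S)=0$ for more than $\binom n2/M$ pairs. For thin $S$,
$$\mathbb P(X_S>0)\le p^{|S|}\exp\Big(-p\Big(\frac1M\binom n2-|S|\Big)\Big).$$
By (5.2), whp all thin terms in (5.1) vanish.

Now suppose that $S$ is not thin. For all but a fraction $(k+1)/M$ of the $k$-cycles $C$ of $K_n$, every $e\in C$ has $\ell_e(S)>0$ and $C$ carries no hyperedge inside $f(S)$. Consider such a cycle. For $e\in C$, let $a_e^0$ be the right end of the leftmost cell of $f(S)$ at $e$, and let $1-a_e^1$ be the left end of the rightmost one.

Given $\sigma\in\{0,1\}^C$ with odd sum, choose the leftmost cell where $\sigma_e=0$ and the rightmost cell where $\sigma_e=1$. The resulting box meets $\mathrm{Met}(C)$, so $\sum_{e\in C}a_e^{\sigma_e}\ge1$. Averaging over $\sigma$ gives $\sum_{e\in C}(a_e^0+a_e^1)\ge2$. Since $\ell_e(S)\le1-a_e^0-a_e^1+2/M$, the mean of $\ell_e(S)$ on $C$ is at most $1-2/k+2/M$.

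Averaging over all $k$-cycles, the mean of $\ell_e(S)$ over all pairs is at most
$$z=1-\frac2k+\frac{k+3}M.$$
It follows that
$$\mathbb E[z^{-m}X_S]=\Big(\frac pz\Big)^{|S|}\prod_{e\notin E(S)}\Big(1+p\Big(\frac{\ell_e(S)}z-1\Big)\Big)\le\Big(\frac pz\Big)^{|S|}\mathrm e^{p|S|}.$$
By (5.1), (5.2) and Markov's inequality, whp $\mathrm{vol}(\mathrm{Met}(G))\le z^m\mathrm e^{o(m)}$. Letting $M\to\infty$ completes the proof. ∎

## 6. Volume bounds for arbitrary graphs

The next proof adapts the greedy spanner of Althöfer, Das, Dobkin, Joseph and Soares [1].

*Proof of Theorem 1.2.* Let $x$ be uniform in $[0,1]^E$ and put $h=1/(2rM)$. An edge of weight less than $1/(2r)$ has *class* $(i,s)$ if $(i-1)h\le w_e<ih$ and $s_e=s$. There are $2M$ classes.

We scan the edges in a fixed order and build a set $T$, initially empty. A class *spans* the current edge $e=uv$ if $T$ contains a $u$–$v$ path of odd length at most $2r-1$ with all its edges in that class. Before looking at $x_e$, define two subsets of $[0,1]$.

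- If no class spans $e$, let $R_e=\{t:\min(t,1-t)<1/(2r)\}$ and $F_e=\emptyset$.
- Otherwise choose a spanning class $(i,s)$ with $i$ least, and let
$$R_e=\{t:t^{(s)}<(i-1)h\},\qquad F_e=\{t:t^{(1-s)}<1-(2r-1)ih\}.$$

Add $e$ to $T$ if $x_e\in R_e$.

In the first case $R_e$ has length $1/r$. In the second, the two sets are disjoint and have total length $1-h-(2r-2)ih\ge1/r-h$. So the number $H$ of edges with $x_e\in R_e\cup F_e$ stochastically dominates $\mathrm{Bin}(m,1/r-h)$.

If $x\in\mathrm{Met}(G)$, then (2.2) excludes $x_e\in F_e$, and so $H=|T|$. It remains to bound $|T|$.

An edge never enters $T$ in a class that spans it. Hence no class of $T$ contains an even cycle of length at most $2r$. At least half the edges of a class form a bipartite graph, whose girth then exceeds $2r$. A graph with more than $n^{1+1/r}+n$ edges has a subgraph of minimum degree greater than $n^{1/r}+1$, and therefore has a cycle of length at most $2r$. So each class has at most $4n^{1+1/r}$ edges, and $|T|\le8Mn^{1+1/r}$. ∎

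**Corollary 6.1.** *Consider any sequence of graphs, and put $d=2m/n$ and $c=d/\log n$.*

*(i) If $r\ge2$ is fixed and $d/n^{1/r}\to\infty$, then $\limsup v(G)\le1-1/r$. If the graphs also have girth at least $2r$, then $v(G)\to1-1/r$.*

*(ii) If $c\to\infty$ and $d=n^{o(1)}$, then $D(G)\ge(\frac12-o(1))nc\log c$.*

*Proof.* For $q\le\frac12$ and $t=o(mq)$, (2.3) gives $\mathbb P(\mathrm{Bin}(m,q)\le t)\le(1-q)^{(1-o(1))m}$. Apply Theorem 1.2 with $M$ fixed, and then let $M\to\infty$. This proves the upper bound in (i). If the girth is at least $2r$, then $\mathrm{Met}(G)$ contains $[\frac1{2r},1-\frac1{2r}]^E$, which gives the matching lower bound.

For (ii), argue in the same way with $r=\lceil\log n/\log c\rceil$. Then $n^{1+1/r}\le nc$, while $m/r\sim\frac12nc\log c$. ∎

For $r=2,3,4,6$ there are graphs of girth $2r$ with $d=\Theta(n^{1/(r-1)})$. They are the balanced complete bipartite graphs and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons [6]. Their volumes per edge tend to $\frac12,\frac23,\frac34$ and $\frac56$ respectively, and their subgraphs attain these entries of Table 1. By (ii), in the range of Theorem 1.1(d) the random graph minimizes $D(G)$ among graphs of its size and density, up to a factor $2+o(1)$.

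We end with a simple bound for the semidefinite relaxation. Let $\mathcal I(G)\supseteq\mathrm{Cut}(G)$ be the elliptope in the coordinates of [2]. It consists of the $x$ for which there are unit vectors $u_i$ with $1-2x_{ij}=u_i^Tu_j$ on every edge.

**Proposition 6.2.** *Every graph satisfies $\mathrm{vol}(\mathcal I(G))\le2^n\mathrm e^{-m/19}$.*

*Proof.* For $x\in[0,1]^E$ put $a_e=\frac1\pi\arccos(1-2x_e)$. Let $\xi_e=\pm1$ be the sign of $1-2a_e$, and let $b_e=|1-2a_e|$. If $x\in\mathcal I(G)$, then $a\in\mathrm{Cut}(G)$, by [2, Proposition 5.2] and projection. So some cut vector $y$ satisfies
$$\sum_e\xi_e(1-2y_e)\ge\sum_eb_e.$$
For uniform $x$, the $\xi_e$ are fair signs, the $b_e\in[0,1]$ have mean $1-2/\pi$, and all are independent. By Hoeffding's inequality, a given cut satisfies the display with probability at most $\exp(-\frac25(1-2/\pi)^2m)\le\mathrm e^{-m/19}$. There are at most $2^n$ cuts. ∎

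Thus, for random graphs with $27\le d\le n^{o(1)}$, the elliptope has volume $\mathrm e^{-\Omega(m)}$ whp. By Proposition 4.1, the metric polytope has volume $\mathrm e^{-o(m)}$.

## 7. Conclusion and open problems

On a random graph of bounded average degree, the cycle inequalities leave a positive fraction of the cube. They first cost a constant factor per vertex when the degree passes $\frac12\log n$. They cost a constant factor per edge only when the degree is a power of $n$, whereas the elliptope does so already at constant degree.

Theorem 1.1 determines $D(G)$ to first order except in two kinds of window. The first is logarithmic degree, from the threshold upwards.

**Open problem 1.** Does $D(G)/n$ converge when $d=c\log n$ with fixed $c>\frac12$? By Section 4, the limit would lie in $[\psi(c),\,c\log(2c)]$.

The second kind lies at the edge of each step. When $d^{k-1}/n\to\lambda\in(0,\infty)$, the two halves of the proof in Section 5, applied with $k$ and $k+1$, place $v(G)$ asymptotically between $1-2/k$ and $1-2/(k+1)$.

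**Open problem 2.** Determine the limit of $v(G)$ in this window as a function of $\lambda$.
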